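\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round,semicolon]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SI}{\emph{SI Appendix}}

\title{Shared and fluctuating rewards can make\\ $\eps$-greedy exploration polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{ABSTRACT}\enspace
A forager that has found a modest resource may never learn of a better one. For an $\eps$-greedy temporal-difference learner on a line with constant rewards, the wait is exponential in the distance, and Wolfe and Plotkin showed that competition between such learners produces social dilemmas. In their model a competitor changes a forager's payoff but not its movement. Here we let each forager apply the same Bellman update, with learning rate one, to the food it actually receives, on any connected undirected graph with $N$ sites. We prove two results for exploration rates that are polynomially small and horizons that are polynomially long. First, when two foragers share a patch whose unshared worth they know, one of them finds a distant, richer patch in polynomial time with high probability. At a suitable common rate the pair then collects nearly all of both rewards, without a signal. Second, a lone forager whose values all start at zero reaches every site in polynomial expected time, and comes to earn nearly the mean reward of the best patch, provided that rewards fluctuate independently with bounded, smooth distributions and that the patch means are separated. Polynomially small fluctuations suffice. Both results rest on one fact: a learner's estimates are unlikely to fall far before it has searched its environment.

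\bigskip

An animal that feeds at a familiar site learns nothing about the sites it has not visited. The simplest remedy is to move at random with a small probability $\eps$ and otherwise to follow one's current estimates of value \citep{sutton}. This $\eps$-greedy rule has a well-known weakness. Reaching a distant site requires many exploratory steps in close succession, and so the time to discovery can be exponential in the distance \citep{whitehead,jin,osband}.

\citet{wolfe} worked out what this weakness implies for competing foragers. They placed two temporal-difference (TD) learners on a line, with a known reward at one end and a larger, unknown reward at the other, and they treated the exploration rate as a strategy. When the distance is large, neither forager explores at equilibrium, although the pair would gain if one did. At shorter distances both may explore when one should stay, and a signal of discovery can sometimes correct this. They conjectured that other graphs behave similarly, and they left open the effect of rewards that change during foraging.

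Their analysis holds the value of a patch fixed once it has been assessed, so that the two foragers move independently. A TD learner, however, ordinarily revises its estimate whenever its intake differs from what it expected. A competitor causes such a difference, and so does any fluctuation in the food supply. Does this revision matter for exploration?

Existing guarantees do not answer the question. Undirected exploration is known to be efficient when a random walk covers the environment quickly and the learner explores before it exploits \citep{liu}, or when the dynamics or rewards place a better policy within a few exploratory steps of each poor one \citep{dann}. Greedy learners are efficient when every site starts with an optimistic value \citep{korf,koenig,evendar}. None of these conditions holds for a forager that sits on a misleading reward and values every unvisited site at zero.

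Here we show that the revision changes the time to discovery from exponential to polynomial, on every connected graph, at small exploration rates and long horizons. We first prove that a competitor has this effect on a forager that knows the unshared worth of its patch. We then prove that two such foragers can attain nearly the largest possible collective payoff without communicating. Finally, we prove that smooth random fluctuations in reward have the same effect on a lone forager that starts with no knowledge at all. To our knowledge, this is the first polynomial guarantee for an unmodified $\eps$-greedy learner with a fixed rate and zero initial values that allows both misleading rewards and arbitrary undirected graphs.

\section*{Model}

\subsection*{A learner that updates on what it eats}

The environment is a connected undirected graph with $N\ge2$ sites. Some sites are \emph{patches}, which yield rewards, and the others are empty. One patch is \emph{home}, where every forager starts. We write $n(s)$ for the site $s$ together with its neighbors, $\gamma$ for the discount factor, and $T=1/(1-\gamma)\ge2$ for the horizon.

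Each forager keeps a table with one entry $Q(s)$ per site, initially zero away from home. The table is \emph{blank} if the home entry is zero as well. At step $t=0,1,\dots$ the forager occupies a site $s_t$, receives an intake $x_t\ge0$, and updates
\begin{equation}\label{eq:update}
Q(s_t)\leftarrow x_t+\gamma\max_{s\in n(s_t)}Q(s).
\end{equation}
It then moves. With probability $1-\eps$ the move is \emph{greedy}: it goes to, or stays at, a site of $n(s_t)$ with the largest entry, breaking ties uniformly. With probability $\eps$ the move is \emph{exploratory}: it goes to a random neighbor, drawn from a fixed distribution that gives each neighbor probability at least $1/\Delta$. For uniform exploration, $\Delta$ is the maximum degree. Biased exploration, as in a current, is also allowed.

Equation~\eqref{eq:update} is the rule that \citet{wolfe} use at empty sites. Our one change to their learning rule is to use it at patches too.

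\subsection*{Two competing foragers}

In the first setting there are two patches. Home yields $1$ per step, and a distant patch, $D\ge2$ edges away, yields $R>1$. Two foragers at the same patch split its reward equally. As in \citet{wolfe}, a forager that reaches the distant patch for the first time sets its entry there to $T$ times its intake, and the \emph{standard table} starts with home entry $T$, the worth of home to a lone forager. We write $\pi(\eps_1,\eps_2)$ for the expected discounted intake of forager~1 and $\Pi(\eps_1,\eps_2)$ for that of the pair. No behavior can give the pair more than $(R+1)T$.

\subsection*{A lone forager with fluctuating rewards}

In the second setting there is one forager and any number of patches. At each step at patch $s$, the intake is an independent copy of a random variable $X_s$. We assume that, for some $K\ge2$ and every patch,
\begin{equation}\label{eq:smooth}
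1/K\le X_s\le1,\qquad d_{\mathrm{TV}}(X_s,\lambda X_s)\le K\,|\ln\lambda|\quad\text{for all }\lambda>0,
\end{equation}
where $d_{\mathrm{TV}}$ is the total variation distance between laws. The second condition says that a slight rescaling of the reward is hard to detect from one sample. A reward that is uniform within a fraction $f$ of its mean satisfies it with $K=1/f$. It remains true if the reward is then shared with an independent random number of passers-by.

Let $m$ be the largest number of patches whose mean rewards lie in an interval of length $1/K$. Since $K$ may be enlarged, we can take $m=1$ whenever the means are distinct. The forager starts with a blank table and always uses Eq.~\eqref{eq:update}.

\section*{Results}

\subsection*{A forager whose expectations are met explores slowly}

Consider a line of length $d$ with constant rewards at its ends. For a lone forager, updating at home changes nothing about the search, and the expected time to discovery is at least $((2-\eps)/\eps)^{d-1}$. If exploratory moves point outward with probability $1/3$ rather than $1/2$, that time is at least $2^{d-1}$ at every rate, including $\eps=1$.

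The foragers of \citet{wolfe} move like lone foragers even when they compete. A rate high enough to find the distant patch is too high to exploit it, and at every pair of rates their collective payoff is at most
\begin{equation}\label{eq:frozen}
T\left(1+R\,\frac{8\ln(dT)+4}{d}\right)
\end{equation}
(\SI, section~\ref{sec:baseline}). Beyond a distance of order $\ln T$, nearly all of the distant reward goes uncollected.

\subsection*{A competitor makes discovery polynomial}

Suppose that two foragers start with the standard table and use a common rate $0<\eps\le1/(136N^2)$. On every graph, the first time $\tau$ at which one of them reaches the distant patch satisfies
\[
\E\min(\tau,T)\le 550\,\frac{ND\Delta}{\eps}
\]
(\SI, Theorem~\ref{thm:discovery}). On the line this is of order $d^2/\eps$. The knowledge of home need not be supplied in advance. The same bound holds when a forager has learned the worth of home by itself and is then joined by a newcomer with a blank table.

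The mechanism is as follows. Sharing lowers the entry at home until it falls below the entries of nearby sites, which were copied from home in better times. Greedy moves then lead away from home, and the forager must visit every overvalued site repeatedly to correct it. On each visit it may step to an unvisited neighbor, which inherits the overvaluation. Progress made by one exploratory step is therefore kept, and the $D$ steps need not occur in close succession.

\subsection*{Competing foragers divide the patches without a signal}

Once one forager has left for the distant patch, the other has home to itself. Its expectations are met again, and its search ends. The competitor's absence thus does the work of the signal proposed by \citet{wolfe}. With standard tables and the common rate $\eps=T^{-2/3}$,
\begin{equation}\label{eq:firstbest}
\Pi(\eps,\eps)\ge\bigl(1-600N^2\Delta\,T^{-1/3}\bigr)(R+1)\,T
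\end{equation}
(\SI, Theorem~\ref{thm:division}). On the line, the pair collects nearly everything at all distances much smaller than $T^{1/6}$. For example, take $T=d^7$ and let $d$ grow. The collective payoff is asymptotic to $(R+1)T$, whereas the bound in Eq.~\eqref{eq:frozen} is asymptotic to $T$.

The incentives change too. A forager that explores at this rate against a competitor that stays earns nearly $RT$. Whenever $T\ge(1200N^2\Delta)^3$, both foragers staying is therefore not a Nash equilibrium, for any $R>1$.

\subsection*{Fluctuating rewards make discovery polynomial for a lone forager}

The preceding results concern a forager whose intake has dropped. Can a forager explore efficiently in an unchanging environment, starting from no expectations? Under Eq.~\eqref{eq:smooth} it can. Put $H=\lceil8N\Delta/\eps\rceil$, and suppose that
\begin{equation}\label{eq:regime}
0<\eps\le10^{-10}N^{-6}K^{-14},\qquad T\ge H^{4m+8}.
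\end{equation}
Then the forager reaches any given site in expected time at most $H^{4m+7}\,T\ln T$. Moreover, its expected average intake over any lifetime of at least $T^7$ steps is at least
\[
\bigl(1-C_0NK\eps^{1/3}\bigr)\,\mu ,
\]
where $\mu$ is the mean reward of the best patch and $C_0$ is an absolute constant (\SI, Theorem~\ref{thm:noise}). For bounded $m$, and in particular for separated means, all of these quantities are polynomial.

The intuition is that behavior depends only on comparisons between entries. When the horizon is long, the overall level of the table is barely anchored, and fluctuations make it wander. It cannot rise forever, and a large fall forces a search. The difficulty is that old entries influence the forager's movement, and so might hold the level in place. Most of the proof is devoted to showing that they cannot (\SI, section~\ref{sec:escape}).

\section*{Discussion}

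We have asked how competition changes exploration when foragers learn from what they receive. A competitor then acts on a forager's estimates as well as on its payoff, and the effect on the time to discovery is exponentially large. The conclusions of \citet{wolfe} at large distances therefore depend on holding the value of a patch fixed. Their exponential search time also depends on the constancy of the reward.

The behavior we find has an experimental counterpart: rats whose reward is reduced begin to search \citep{pecoraro}. Our results show that such a response, and an efficient search, can follow from the TD update alone. The learner needs no separate rule for committing to a bout of travel, such as that of \citet{dabney}.

Within reinforcement learning, the correction of overvalued sites is the mechanism of real-time heuristic search \citep{korf,koenig}. Those analyses assume optimism about unvisited sites. Here unvisited sites have the lowest possible value, and we show that overvaluation arises and spreads by itself. Noise is known to aid exploration when it is deliberately injected into value estimates \citep{osband}, or when it perturbs the contexts of a bandit \citep{kannan}. \citet{schaul} observed empirically that frequent changes of the greedy policy supply exploration in deep value learning. In problems without spatial structure the effects can run the other way: variable rewards can make a learner abandon good options \citep{denrell}, and zero-sum competitors explore less than a lone player \citep{branzei}.

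Our analysis has several limitations. The learner has one entry per site and learning rate one, and every move can be reversed. Known exponential lower bounds for other learners, in environments with irreversible moves, are unaffected. Our constants are large, so the theorems concern scaling and do not cover the parameter values computed by \citet{wolfe}. The guarantee for fluctuating rewards concerns lifetimes longer than the discount horizon, and its proof needs the smoothness in Eq.~\eqref{eq:smooth}.

Two questions about competition remain open. We have not treated two learners that start together with blank tables. Nor have we determined the Nash equilibria of the new game. The rates in Eq.~\eqref{eq:firstbest} are nearly optimal for the pair, but each forager may gain by exploring faster in order to be the finder.

\section*{Methods}

\subsection*{Measuring values in steps of discounting}

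Let $g=\ln(1/\gamma)$, so that $1/T\le g\le2/T$. The \emph{height} of a value $q$ is $g^{-1}\ln(q/T)$, and zero has height $-\infty$. Multiplication by $\gamma$ lowers a height by exactly one. Let $C_t$ be the maximum in Eq.~\eqref{eq:update} and $c_t$ its height. Let $z_t$ be the height of the value written at step $t$, and $M_t$ the greatest height in the table after that update. For $t\ge1$,
\begin{equation}\label{eq:xi}
z_t=c_t-1+\xi_t,\qquad 0\le\xi_t=\frac1g\ln\Bigl(1+\frac{x_t}{\gamma C_t}\Bigr)\le\frac{x_tT}{\gamma C_t}.
\end{equation}
The previous site lies in $n(s_t)$, so the \emph{push} $p_t=c_t-z_{t-1}$ is nonnegative, and
\begin{equation}\label{eq:push}
z_t-z_{t-1}=p_t+\xi_t-1 .
\end{equation}
In particular, $z_t$ falls by at most one per step. Since $s_t\in n(s_t)$, each visit also lowers the entry at the visited site by at most one.

\subsection*{Probabilistic conventions}

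Stopping times refer to the history $\mathcal F_t$ through the update of step $t$. Estimates that start from a stopping time are conditional on its history. We use optional stopping in the form of Wald's inequality, together with the inequalities of Markov, Doob and Hoeffding.

\clearpage
\begin{center}{\LARGE\bfseries SI Appendix}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Three properties of the update}\label{sec:lemmas}

The lemmas of this section hold for arbitrary nonnegative intakes. They assume only that the forager has used Eq.~\eqref{eq:update} throughout and that the first value it wrote was positive. The first says that the latest value is never far below the top of the table.

\begin{lemma}\label{lem:trail}
$z_t\le M_t\le z_t+N-1$.
\end{lemma}

\begin{proof}
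Let $s\ne s_t$ have a positive entry, last written at step $u<t$. The site $s_{u+1}$ is a neighbor of $s$. Its current entry was written after step $u$, and so has height at least $z_u-1$. Repeating this argument gives a path from $s$ to $s_t$ along which heights fall by at most one per edge. The times of last writing increase along the path, so its sites are distinct.
\end{proof}

The second says that a large fall is unlikely to occur before discovery.

\begin{lemma}\label{lem:fall}
Let $\eps>0$, let $\sigma$ be a finite stopping time, and fix a target site at distance $D$ from $s_\sigma$. There is a random variable $\Gamma\ge0$ with $\E[\Gamma\mid\mathcal F_\sigma]\le D\Delta/\eps$ such that, from step $\sigma$ until the target is reached,
\[
M_t\ge z_\sigma-\Gamma\qquad\text{and}\qquad z_t\ge z_\sigma-\Gamma-N .
\]
\end{lemma}

\begin{proof}
Take a path $w_0=s_\sigma,w_1,\dots,w_D$ to the target. Let $\sigma_0=\sigma$, and let $\sigma_{j+1}$ be the first step after $\sigma_j$ spent at $w_{j+1}$. Let $\Gamma_j$ count the steps in $[\sigma_j,\sigma_{j+1})$ spent at $w_j$, with $\Gamma_j=0$ if $\sigma_j=\infty$. Each such step is followed by a move to $w_{j+1}$ with probability at least $\eps/\Delta$. Hence $\Gamma_j$ has mean at most $\Delta/\eps$.

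Throughout $[\sigma_j,\sigma_{j+1})$ the entry at $w_j$ has height at least $z_{\sigma_j}-(\Gamma_j-1)$. It follows that $z_{\sigma_{j+1}}\ge z_{\sigma_j}-\Gamma_j$. The first inequality holds with $\Gamma=\sum_{j<D}\Gamma_j$, and the second follows from Lemma~\ref{lem:trail}.
\end{proof}

The third limits how much a greedy forager can recover from old entries. In particular, a sustained shortfall of intake must produce a fall in height.

\begin{lemma}\label{lem:greedy}
Suppose that the moves into steps $u+1,\dots,t$ are greedy.
\begin{enumerate}
\item[(a)] At each of the steps $u,\dots,t$, every entry away from the current site has height at most $z_u+N-1$. Moreover,
$z_t\le z_u+N+\max_{u\le i\le t}\sum_{j=i+1}^t(\xi_j-1)$.
\item[(b)] If $W\ge0$ and $z_j\ge z_u-W$ for $u\le j<t$, then $\sum_{j=u+1}^tp_j\le(2N-1)(N+W)$.
\item[(c)] With $\phi=z_u-\min_{u\le j\le t}z_j$, we have $\sum_{j=u+1}^t(1-\xi_j)\le2N(N+\phi)$.
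\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_j$ be the greatest height among the neighbors of $s_j$ at step $j$. If the forager stays after step $j$, then $p_{j+1}=0$ and no entry away from the current site changes. If it moves, it enters a site of height $e_j\ge z_j$. Among the heights away from the current site, $e_j$ is then replaced by $z_j$. Writing $b_j=e_j-z_j\ge0$, we have
\[
e_{j+1}\ge e_j-b_j,\qquad c_{j+1}=\max(e_j,e_{j+1}),\qquad p_{j+1}=b_j+(e_{j+1}-e_j)^+ .
\]

The greatest height away from the current site therefore never increases, and Lemma~\ref{lem:trail} gives the first claim of (a). At any step $j$ with $p_j>0$ we have $c_j\le z_u+N$. Summing Eq.~\eqref{eq:push} from the last such step, or from $u$ if there is none, gives the second claim.

For (b), replace every height below $z_u-W$ by $z_u-W$. The displayed relations are unaffected. The sum of the $N-1$ heights away from the current site falls by $b_j$ at each move, so $\sum b_j\le(N-1)(N+W)$. The sequence $e_j$ lies in an interval of length $N+W$, and its total decrease is at most $\sum b_j$. Its total increase is thus at most $\sum b_j+N+W$. Adding the two bounds gives (b).

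Finally, $\sum(1-\xi_j)=\sum p_j+z_u-z_t$ by Eq.~\eqref{eq:push}, so (c) follows from (b) with $W=\phi$.
\end{proof}

\section{Search is slow when expectations are met}\label{sec:baseline}

Here we justify the comparisons made in the main text. A forager that is never disappointed at home is always drawn back to it.

\begin{lemma}\label{lem:content}
Suppose that a forager has visited no patch but home, and that each intake there has been positive and at least $1/T$ times the home entry. Then greedy moves keep it at home, and from any other site they bring it home in fewer than $N$ moves. On a line with home at one end, every greedy move away from home points toward home.
\end{lemma}

\begin{proof}
We show by induction that no entry decreases, and that every positive entry away from home is at most $\gamma$ times the entry of some neighbor. These properties make home the only local maximum with a positive entry. An update at home replaces its entry $q$ by $x_t+\gamma q\ge q$. An update elsewhere writes $\gamma$ times the largest neighboring entry, which is at least the old entry. Both properties are therefore preserved. The values written along a greedy path away from home strictly increase, so the path repeats no site. On a line, the positive entries strictly decrease with distance from home.
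\end{proof}

\begin{proposition}
Consider the line $\{0,\dots,d\}$, $d\ge2$, with constant rewards at its ends and home at $0$.
\begin{enumerate}
\item[(a)] Suppose that exploratory moves in the interior point outward with probability $q\le1/2$, and put $\rho=\eps q/(1-\eps q)$. A lone forager with a blank or standard table needs expected time at least $\rho^{-(d-1)}$ to reach site $d$.
\item[(b)] At every rate, a forager of \citet{wolfe} spends expected discounted time $\beta\le T(4\ln(dT)+2)/d$ at site $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\eps>0$. By Lemma~\ref{lem:content}, $\rho^{-s_t}$ is a martingale in the interior before discovery. Each departure from home therefore reaches $d$ before returning with probability at most $\rho^{d-1}$. This gives (a).

For (b), $q=1/2$. Put $\delta=1-\eps$, so that $\rho^{d-1}\le e^{-\delta d}$. If $\delta\ge\ln(dT)/d$, summing over departure times gives $\beta\le T^2e^{-\delta d}\le T/d$. Otherwise we may assume $\delta\le1/2$, since the bound is trivial if not. The expected increment of $s_t^2/(2d)$ is at most $-1/4$ at site $d$, and at most $\delta+1/(2d)$ elsewhere. The discounted sum of its increments is nonnegative, because it starts at its minimum. Hence $\beta/4\le T(\delta+1/(2d))$.
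\end{proof}

The pair collects at most $T$ from home, so part (b) gives Eq.~\eqref{eq:frozen}.

\section{Proof that a competitor makes discovery polynomial}

Call a forager a \emph{resident} if it starts at home with the standard table, or with a table produced by foraging alone, without discovery, in which the home entry lies in $[\gamma T,T]$. A lone forager with a blank table reaches that range after $\lceil T\ln T\rceil$ steps at home. We compare the rate at which sharing lowers a resident's table with the fall allowed by Lemma~\ref{lem:fall}.

\begin{theorem}\label{thm:discovery}
In the two-patch setting, let $0<\eps\le1/(136N^2)$, and let forager~1 be a resident with rate $\eps$. Let forager~2 be (a) a resident with rate $\eps$, (b) a forager with the standard table and rate $0$, or (c) a forager with a blank table and rate $\eps$. Then the first step $\tau$ at which either occupies the distant patch satisfies $\E\min(\tau,T)\le550\,ND\Delta/\eps$.
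\end{theorem}

\begin{proof}
Call forager~1 \emph{active}, and in case (a) forager~2 as well. An active forager has $-2\le z_0\le M_0\le0$. Let $\Gamma$ be the sum, over active foragers, of the variables of Lemma~\ref{lem:fall}, so that $\E\Gamma\le2D\Delta/\eps$. Let $\tau_0$ be the first step at which an active forager has $z_t\le1-T/(200N)$, and put $\tau'=\min(\tau,\tau_0,\lceil T/3\rceil)$.

For $1\le t<\tau'$, an active forager has $\gamma C_t\ge Te^{-1/(100N)}$. By Eq.~\eqref{eq:xi},
\[
\xi_t\le\Bigl(1+\frac1{50N}\Bigr)x_t .
\]
Since $x_t\le1$, its maximum $M_t$ rises by at most $1/(50N)$ per step.

Divide the steps $1,2,\dots$ into windows of length $\ell=17N^2$. Let $I_j=1$ if all moves into the steps of window $j$ are greedy, and $I_j=0$ otherwise. Given the past, $I_j=1$ with probability at least $1-2\eps\ell\ge3/4$.

Consider a window with $I_j=1$ that ends before $\tau'$. Some active forager has total intake at most $(\ell+N)/2$ in it. In case (a), this is because the two together receive at most $1$ per step. In case (b), forager~2 never leaves home. In case (c), the home entry of forager~2 is at most $T/3$ before each update, while its intake at home is at least $1/2$. By Lemma~\ref{lem:content} it is at home for all but $N$ steps of the window.

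For that active forager, $\sum(1-\xi_t)\ge\ell-1.01(\ell+N)/2\ge8N^2$. By Lemma~\ref{lem:greedy}(c), its height $z_t$ falls at some step to at least $3N$ below its value at the start of the window. By Lemma~\ref{lem:trail}, its maximum has then fallen by at least $2N$. Each maximum rises by at most $0.34N$ within a window. Hence, over any window that ends before $\tau'$, the sum of the active maxima falls by at least $2NI_j-0.7N$.

Lemma~\ref{lem:fall} now gives
\[
\sum_{j\le k}(2NI_j-0.7N)\le\Gamma+4\qquad\text{whenever }k\ell<\tau'.
\]
Let $\nu$ be the least $k$ with $k\ell\ge\tau'$. Each summand has conditional mean at least $0.8N$ and is at most $1.3N$. Optional stopping gives $0.8N\,\E\nu\le2D\Delta/\eps+4+1.3N$, and so $\E\tau'\le\ell\,\E\nu\le44\,ND\Delta/\eps$.

If $\tau_0<\tau$, Lemma~\ref{lem:fall} gives $\Gamma+N+3\ge T/(200N)$. Markov's inequality yields $T\,\Prob(\tau_0<\tau)\le404\,ND\Delta/\eps$. Otherwise $\min(\tau,T)\le3\tau'$. Adding the two contributions proves the theorem.
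\end{proof}

\section{Proof that the foragers divide the patches}

It remains to show that the search stops after the first discovery. We choose a rate at which exploratory moves are frequent on the scale of the horizon, but rarely occur close together.

\begin{theorem}\label{thm:division}
In the two-patch setting with standard tables, let $\eps=T^{-2/3}$ and $\delta=600N^2\Delta\,T^{-1/3}$. Then
\[
\Pi(\eps,\eps)\ge(1-\delta)(R+1)T,\qquad \pi(\eps,0)\ge(1-\delta)RT .
\]
If $\delta\le1/2$, the pair $(0,0)$ is not a Nash equilibrium.
\end{theorem}

\begin{proof}
We may assume $\delta<1$, so that Theorem~\ref{thm:discovery} applies. We begin with three facts about a forager that has not found the distant patch.

First, it can enter that patch only by an exploratory move, because its entry there is zero.

Second, when it is alone at home, a greedy move keeps it there. Every neighboring entry $q$ is at most $\gamma T<T$, and the value written at home is at least $1+\gamma q>q$.

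Third, greedy moves bring it home within $6N^2+1$ steps. Let $u$ be its last step at home. During the absence its maximum cannot rise, and its home entry keeps height $z_u$. By Lemma~\ref{lem:trail}, all heights written lie in $[z_u-N,z_u+N]$. Since $\xi_t=0$ at empty sites, Lemma~\ref{lem:greedy}(c) allows at most $6N^2$ consecutive greedy moves within the absence.

Put $\ell=7N^2$. Let $\zeta$ be the first step by which two exploratory moves, made by the same or different foragers, have occurred at most $\ell$ steps apart. For every $t$ we have $\Prob(\zeta=t)\le4\eps^2(\ell+1)$, so $\E\gamma^\zeta\le32N^2\eps^2T$.

Suppose that $\tau<\zeta$. The finder arrives alone and writes $RT$, which is the strict maximum of its table and is unchanged by further solitary visits. Until step $\zeta$, each of its exploratory moves leads to an empty site and is reversed at once. The other forager is at home by step $\tau+\ell$. Until step $\zeta$ it leaves only by an exploratory move, which cannot reach the distant patch because $D\ge2$, and it returns within $\ell$ steps.

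Thus the finder receives $R$ and the other forager receives $1$ at every step $t\in[\tau,\zeta)$ for which the last $\ell$ moves of both were greedy. The expected discounted fraction of the remaining steps is at most
\[
\frac{\E\min(\tau,T)}{T}+\E\gamma^\zeta+2\eps\ell
\le\frac{550ND\Delta}{\eps T}+32N^2\eps^2T+14N^2\eps\le\delta .
\]
The argument applies to both $(\eps,\eps)$ and $(\eps,0)$, and in the latter case the finder is forager~1. Finally, $\pi(0,0)=T/2<(1-\delta)RT$ when $\delta\le1/2$.
\end{proof}

\section{Fluctuations prevent the table from staying at one level}\label{sec:escape}

From here on we consider the lone forager, and we assume Eqs.~\eqref{eq:smooth} and~\eqref{eq:regime}. The aim of this section is the following estimate.

\begin{proposition}\label{prop:escape}
From any finite stopping time $\sigma$, the expected time until $z_t$ leaves the band $I=(z_\sigma-H,\,z_\sigma+H)$ is at most $H^{4m+7}$.
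\end{proposition}

A run of good rewards sometimes lifts the current entry far above all the others. Until the height comes back down, the forager behaves as though it had no past. Such moments play the role of the regeneration times used for walks in random environments \citep{sznitman}. If the episodes that follow them are almost always short, the height drifts down between episodes. If they are long with appreciable probability, they occur on top of one another and the height climbs. In either case it leaves the band.

We use the constants
\[
W=3NK,\quad B=W+2N(N+W),\quad G=100N^2K^4,\quad J=2304K^2G^2,\quad \eta=1/J .
\]
Since $N,K\ge2$, direct substitution and Eq.~\eqref{eq:regime} give
\begin{equation}\label{eq:constants}
8(B+2)\le G,\qquad Je^{-G/(5K^3)}\le\frac1G,\qquad \eps J\le\frac1G,\qquad JG\le H,\qquad e^{2gH}\le1+\frac\eta4 .
\end{equation}

\subsection{Rich, marginal and poor patches}

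Let $U$ be the value written at step $\sigma$, and put $\xi^*_s=g^{-1}\ln(1+X_s/(\gamma U))$. Call a patch \emph{rich} if $\E\xi_s^*>1+\eta/2$, \emph{poor} if $\E\xi^*_s<1-1/(4K)$, and \emph{marginal} otherwise. By concavity of the logarithm and $1/K\le X_s\le1$, the largest possible value of $\xi^*_s$ is at most $K$ times the smallest.

There are at most $m$ marginal patches. Indeed, at such a patch $\xi_s^*\le2K$, so $X_s/(g\gamma U)$ lies between $\xi_s^*$ and $(1+\eta/4)\xi^*_s$. Its mean therefore lies in $[1-1/(4K),\,1+\eta]$. Hence the mean rewards of marginal patches differ by a factor of at most $1+1/K$, and they are all at most $1$.

Suppose that $z_{t-1}\in I$. Lemma~\ref{lem:trail} gives $|c_t-z_\sigma|\le2H$. By concavity and Eq.~\eqref{eq:constants}, $\xi_t$ is within a factor $1+\eta/4$ of $\xi^*_{s_t}$ evaluated at the same reward. If $s_t$ is not rich then, conditionally on the past and on $s_t$,
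\begin{equation}\label{eq:moments}
0\le\xi_t\le2K,\qquad \E(\xi_t-1)\le\eta,\qquad \E(\xi_t-1)^2\ge v:=\frac1{288K^2}.
\end{equation}
If $s_t$ is poor, then also $\E(\xi_t-1)\le-1/(5K)$.

Only the bound on the second moment needs further argument, and it is clear at empty sites. At a patch, $\ln x_t$ equals a constant plus $\ln(e^{g\xi_t}-1)$, whose derivative in $\xi_t$ is at most $g+1/\xi_t\le3$ for $\xi_t\ge1/2$. The event $|\xi_t-1|<1/(12K)$ thus confines $\ln x_t$ to an interval of length $1/(2K)$. By Eq.~\eqref{eq:smooth}, applied to half-lines, this event has probability at most $1/2$.

Call step $t$ \emph{terminal} if $z_t\notin I$ or $s_t$ is rich. Fix a stopping time $\sigma'\ge\sigma$ with $z_{\sigma'}\in I$, and let $\omega$ be the first terminal step after $\sigma'$. We bound $\E(\omega-\sigma')$ first, and count the visits to rich patches afterward.

\subsection{Greedy motion usually ends in a drop}

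A \emph{cycle} starts at a stopping time $u\in[\sigma',\omega)$, at height $a=z_u$. It ends at the first step $t>u$ that is terminal, or is entered by an exploratory move, or has $z_t\notin(a-W,\,a+G)$. If that step is not terminal, we classify the cycle as
\begin{itemize}
\item an \emph{accident}, if the last move was exploratory, or if $z_t\ge a+G$ at a poor patch;
\item otherwise a \emph{drop}, if $z_t\le a-W$;
\item otherwise a \emph{launch}, in which case $z_t\ge a+G$ at a marginal patch.
\end{itemize}
In all three cases $c_t<a+G$ by Lemma~\ref{lem:greedy}(a), and so $z_t<a+G+2K$.

\begin{lemma}\label{lem:cycle}
A cycle has expected length at most $J$. It is a launch with probability at most $1/8$, and an accident with probability at most $2/G$.
\end{lemma}

\begin{proof}
Put $Y_j=\xi_{u+j}-1$ if step $u+j$ belongs to the cycle and its site is not rich, and $Y_j=-1$ otherwise. By Eq.~\eqref{eq:moments}, $Y_j\in[-1,2K]$ has conditional mean at most $\eta$ and conditional second moment at least $v$. Let $S_j=Y_1+\dots+Y_j$, and let $\kappa$ be the first $j$ with $S_j\notin(-B,G)$.

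At every step $u+j$ of the cycle that is greedily entered and not terminal, Eq.~\eqref{eq:push} and Lemma~\ref{lem:greedy}(b) give
\[
a+S_j\le z_{u+j}\le a+S_j+B-W .
\]
The cycle therefore has length at most $\kappa$, and a launch requires $S_j\ge G-B$ for some $j\le\kappa$.

Up to time $\kappa$, the quantity $(G+2K-S_j)^2$ is at most $4G^2$, and its conditional mean increment is at least $v-4G\eta\ge v/2$. Hence $\E\kappa\le8G^2/v=J$. Now stop $S_j$ at $\kappa$, or earlier if it reaches $G-B$. The stopped sum is at least $-B-1$ and has mean at most $\eta J=1$. It is therefore at least $G-B$ with probability at most $(B+2)/(G+1)\le1/8$.

The cycle contains an exploratory move with probability at most $\eps J\le1/G$. Suppose instead that it reaches $a+G$ greedily, at step $t$ and at a poor patch. Let $i\in(u,t]$ be the last step with $c_i\le a+N$. By Lemma~\ref{lem:greedy}(a), the steps $i,\dots,t$ are all spent at that patch, and $\sum_{j=i}^t(\xi_j-1)\ge G-N\ge G/2$. At a poor patch, Hoeffding's lemma gives $\E e^{\lambda(\xi_j-1)}\le1$ for $\lambda=2/(5K^3)$. Such a run thus starts at any given step with conditional probability at most $e^{-G/(5K^3)}$. Summing over the steps of the cycle gives at most $Je^{-G/(5K^3)}\le1/G$.
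\end{proof}

\subsection{After a launch the past is irrelevant}

Put $F=G-N-1$. The \emph{flight} that follows a launch at step $t$ lasts until the first step $t'$ with $z_{t'}\le z_t-F$. This definition ignores terminal steps, and a flight may last forever. If it ends, then
\begin{equation}\label{eq:landing}
z_{t'}\le a+G+2K-F\le a+W .
\end{equation}

Every height written during the flight is at least $z_t-F-1\ge a+N$. Every older entry has height at most $a+N-1$, by Lemma~\ref{lem:greedy}(a). Each maximum and each greedy choice includes the most recently written entry, so no older entry affects any of them. The flight therefore has the law that it would have if all entries except the one at $s_t$ were zero.

For a marginal patch $s$, let $q_s(L)$ be the probability that such a flight lasts more than $L$ steps when it starts from the value $U$. An actual launch has value $U/\lambda$ with $|\ln\lambda|\le gH$. Multiplying all entries and rewards by $\lambda$ changes neither the moves nor the duration of the flight. By Eq.~\eqref{eq:smooth}, the scaled and unscaled rewards can be coupled to agree for $L$ steps, except with probability $LKgH$.

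Put $\theta=1/(48H)$ and $L_i=H^{4i+1}$ for $0\le i\le m+1$. By Eq.~\eqref{eq:regime}, $L_{m+1}KgH\le\theta$. The $m+2$ sets
\[
\{s\text{ marginal}:q_s(L_i)>2\theta\},\qquad 0\le i\le m+1,
\]
are nested subsets of a set with at most $m$ elements. Two consecutive ones therefore coincide. Fix their indices $i$ and $i+1$, and call a launch \emph{buoyant} if its patch belongs to this common set. Conditionally on the history at the launch,
\begin{equation}\label{eq:dichotomy}
\begin{aligned}
\Prob(\text{the flight lasts more than }L_{i+1}\text{ steps})&\ge\theta&&\text{if the launch is buoyant},\\
\Prob(\text{the flight lasts more than }L_i\text{ steps})&\le3\theta&&\text{otherwise}.
\end{aligned}
\end{equation}

\subsection{Short flights cannot hold the height up}

\begin{lemma}\label{lem:short}
From any stopping time $u\in[\sigma',\omega)$ there is a stopping time $u'\in(u,\omega]$ with $\E(u'-u)\le48HL_i$, such that either $u'=\omega$, or $u'$ is a buoyant launch whose cycle started at or after $u$.
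\end{lemma}

\begin{proof}
Starting from $u$, run consecutive \emph{rounds}. A round is a cycle, followed by its flight if the cycle is a launch. Stop at $\omega$ or at the first buoyant launch.

Give a round the score $W$ if its cycle is a launch, $2G$ if it is an accident, and $-W$ otherwise. By Lemma~\ref{lem:cycle} and $W\ge12$, each score has conditional mean at most $-W+W/4+6\le-1$. The change of height over a completed round is at most its score, using Eq.~\eqref{eq:landing} for launches. The height stays in $I$ before $\omega$, so every partial sum of scores is at least $-2H-W\ge-3H$. By optional stopping, the expected number of rounds begun is at most $3H$.

By Eq.~\eqref{eq:dichotomy}, the probability that one of the flights in these rounds exceeds $L_i$ steps is at most $9H\theta=3/16$. The total length of the rounds, with flights truncated at $L_i$, has mean at most $3H(J+L_i)\le6HL_i$. It exceeds $24HL_i$ with probability at most $1/4$. The procedure thus stops within $24HL_i$ steps with probability at least $1/2$. If it has not stopped by then, start it again from the current step, and repeat as necessary.
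\end{proof}

\subsection{Long flights carry the height out of the band}

\begin{lemma}\label{lem:long}
$\E(\omega-\sigma')\le2H^{4m+5}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:short} repeatedly, without waiting for buoyant flights to end. This gives stopping times $\sigma'=t_0<t_1<\cdots$, each $t_k$ with $k\ge1$ being a buoyant launch until the sequence reaches $\omega$. Let $\nu$ count the indices $k\ge1$ with $t_k<\omega$ and $t_k\le\sigma'+L_{i+1}$. Call such an index \emph{long} if its flight lasts more than $L_{i+1}$ steps.

Suppose that $k$ is long and $k<l\le\nu$. The cycle that ends at $t_l$ started during the flight from $t_k$, at a height above $z_{t_k}-F$. Hence $z_{t_l}>z_{t_k}-F+G\ge z_{t_k}+1$. All these heights lie in $I$, so at most $3H$ indices are long. Each index is long with conditional probability at least $\theta$, and therefore $\E\nu\le3H/\theta=144H^2$.

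Since $\min(\omega,\sigma'+L_{i+1})\le t_{\nu+1}$, optional stopping gives
\[
\E\min(\omega-\sigma',L_{i+1})\le48HL_i\,(144H^2+1)\le L_{i+1}/2 .
\]
Thus $\omega\le\sigma'+L_{i+1}$ with probability at least $1/2$. This holds for every admissible $\sigma'$, so iteration gives $\E(\omega-\sigma')\le2L_{i+1}\le2H^{4m+5}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:escape}]
Fix a rich patch $s$. Until the height leaves $I$, each step at $s$ raises the height of its entry by at least $\xi_s^*/(1+\eta/4)-1$. These lower bounds are independent and identically distributed over visits. Their mean is $b-1$ for some $b\ge1+\eta/5$, and they are at most $Kb$. Between two visits made within the band, the entry rises by less than $2H$. By Wald's identity, the expected number of such visits is at most
\[
1+\frac{2H+Kb}{b-1}\le17HJ .
\]
The expected number of terminal steps up to the exit from $I$ is therefore at most $1+17NHJ$. By Lemma~\ref{lem:long}, the expected exit time is at most $2H^{4m+5}(1+17NHJ)\le H^{4m+7}$.
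\end{proof}

\section{Proof that a lone forager finds and exploits the best patch}

We now combine the two main estimates. The height must keep moving, by Proposition~\ref{prop:escape}, and before discovery it moves mostly upward, by Lemma~\ref{lem:fall}. Since the height is bounded, discovery cannot be postponed for long.

\begin{theorem}\label{thm:noise}
Let a lone forager start with a blank table, and assume Eqs.~\eqref{eq:smooth} and~\eqref{eq:regime}.
\begin{enumerate}
\item[(a)] From the start, or from any finite stopping time, the expected time to reach any given site is at most $H^{4m+7}\,T\ln T$.
\item[(b)] Let $\mu=\max_s\E X_s$. There is an absolute constant $C_0$ such that, for all $t\ge T^7$,
\[
\frac1t\sum_{j<t}\E x_j\ge\bigl(1-C_0NK\eps^{1/3}\bigr)\mu .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
All entries are at most $T$, and after step $0$ the home entry is at least $1/K$. By Lemma~\ref{lem:trail},
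\begin{equation}\label{eq:range}
-3T\ln T\le z_t\le0\qquad\text{for all }t.
\end{equation}

(a) Divide time into epochs, each ending when the height has moved by at least $H$ from its value at the start of the epoch. Give an epoch the score $H$ if it ends upward or contains a visit to the target, and $-2H$ otherwise. A negative score requires $\Gamma\ge H-N\ge H/2$ in Lemma~\ref{lem:fall}, while $\E\Gamma\le H/8$. It thus has probability at most $1/4$, and each score has conditional mean at least $H/4$.

In an epoch that misses the target, the change of height is at least the score. By Eq.~\eqref{eq:range}, the partial sums of scores through the epoch of discovery are at most $3T\ln T+H$. The expected number of epochs is therefore at most $12T\ln T/H+4\le T\ln T$. Proposition~\ref{prop:escape} gives (a).

(b) Let $s^*$ be a best patch. We first show that its entry is usually high: after any fixed step $u\ge T^6$,
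\begin{equation}\label{eq:good}
\Prob\bigl(Q(s^*)<(1-\eps)\mu T\bigr)\le2T^{-2}.
\end{equation}
By (a), the wait for each new visit to $s^*$ has conditional mean at most $T^2\ln T$. By Markov's inequality, the last $\lfloor T^6\rfloor$ steps up to $u$ contain at least $T\ln T$ visits, except with probability $T^{-2}$. Let $X_1,X_2,\dots$ be the successive rewards at $s^*$ from the start of that period. After $k$ visits, Eq.~\eqref{eq:update} gives $Q(s^*)\ge\sum_{j\le k}\gamma^{k-j}X_j$. For $k\ge T\ln T$ this sum has mean at least $\mu(T-1)$. By Hoeffding's inequality, it is below $(1-\eps)\mu T$ with probability at most $e^{-\eps^2\mu^2T/2}\le e^{-\sqrt T}$. A union bound over $k\le T^6$ proves Eq.~\eqref{eq:good}.

Divide the steps after $\lceil T^6\rceil$ into windows of length $\ell=\lceil\eps^{-2/3}\rceil$. Call the window of steps $u+1,\dots,u+\ell$ \emph{good} if $Q(s^*)\ge(1-\eps)\mu T$ after step $u$, and \emph{quiet} if all moves into its steps are greedy. A window fails to be quiet with probability at most $\eps\ell$. In a good window, Lemma~\ref{lem:trail} gives $\gamma C_j\ge\gamma^{\ell+N+1}(1-\eps)\mu T\ge(1-2\eps)\mu T$, and hence
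\begin{equation}\label{eq:intake}
\xi_j\le\frac{x_j}{(1-2\eps)\mu}\le\frac{x_j}{\mu}+4\eps K\le2K .
\end{equation}

Define the fall and the recovery of a window by
\[
\phi=z_u-\min_{u\le j\le u+\ell}z_j,\qquad r=z_{u+\ell}-\min_{u\le j\le u+\ell}z_j .
\]
Always $r\le3T\ln T$. In a good window, $r\le N+2K\ell$, by Lemma~\ref{lem:trail} and Eq.~\eqref{eq:intake}. In a good and quiet window, apply Lemma~\ref{lem:greedy}(a) from the step at which the minimum occurs. Since no site has mean reward above $\mu$, this gives
\[
r\le N+4\eps K\ell+2\max_{k\le\ell}\Bigl|\sum_{j=u+1}^{u+k}\frac{x_j-\E[x_j\mid s_j]}{\mu}\Bigr| .
\]
The sum is a martingale with increments bounded by $K$, so the maximum has mean at most $2K\sqrt\ell$ by Doob's inequality. Combining the three cases,
\[
\E r\le N+4\eps K\ell+4K\sqrt\ell+2K\eps\ell^2+1=O(K\eps^{-1/3}),
\]
with an absolute implied constant. The differences $\phi-r=z_u-z_{u+\ell}$ telescope over windows. By Eq.~\eqref{eq:range}, the average of $\E\phi$ over the complete windows before step $t$ is therefore also $O(K\eps^{-1/3})$.

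In a good and quiet window, Eq.~\eqref{eq:intake} and Lemma~\ref{lem:greedy}(c) give
\[
\frac1\mu\sum_jx_j\ge(1-2\eps)\sum_j\xi_j\ge(1-2\eps)\ell-2N(N+\phi).
\]
Intakes at all other steps are nonnegative. The expected fractional loss relative to $\mu$ is thus at most
\[
2\eps+\frac{2N\bigl(N+O(K\eps^{-1/3})\bigr)}{\ell}+\eps\ell+2T^{-2}+\frac{T^6+\ell+2}{t}=O(NK\eps^{1/3}),
\]
where we used $N\le\eps^{-1/3}$ and $t\ge T^7$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Br\^anzei and Peres(2021)]{branzei}
Br\^anzei S, Peres Y (2021) Multiplayer bandit learning, from competition to cooperation. \emph{Conference on Learning Theory}. arXiv:1908.01135.

\bibitem[Dabney et~al.(2021)]{dabney}
Dabney W, Ostrovski G, Barreto A (2021) Temporally-extended $\eps$-greedy exploration. \emph{International Conference on Learning Representations}.

\bibitem[Dann et~al.(2022)]{dann}
Dann C, Mansour Y, Mohri M, Sekhari A, Sridharan K (2022) Guarantees for epsilon-greedy reinforcement learning with function approximation. \emph{International Conference on Machine Learning}. arXiv:2206.09421.

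\bibitem[Denrell and March(2001)]{denrell}
Denrell J, March JG (2001) Adaptation as information restriction: the hot stove effect. \emph{Organization Science} 12:523--538.

\bibitem[Even-Dar and Mansour(2001)]{evendar}
Even-Dar E, Mansour Y (2001) Convergence of optimistic and incremental Q-learning. \emph{Advances in Neural Information Processing Systems} 14.

\bibitem[Jin et~al.(2018)]{jin}
Jin C, Allen-Zhu Z, Bubeck S, Jordan MI (2018) Is Q-learning provably efficient? \emph{Advances in Neural Information Processing Systems} 31. arXiv:1807.03765.

\bibitem[Kannan et~al.(2018)]{kannan}
Kannan S, Morgenstern J, Roth A, Waggoner B, Wu ZS (2018) A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. \emph{Advances in Neural Information Processing Systems} 31.

\bibitem[Koenig and Simmons(1993)]{koenig}
Koenig S, Simmons RG (1993) Complexity analysis of real-time reinforcement learning. \emph{Proceedings of AAAI}.

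\bibitem[Korf(1990)]{korf}
Korf RE (1990) Real-time heuristic search. \emph{Artificial Intelligence} 42:189--211.

\bibitem[Liu and Brunskill(2018)]{liu}
Liu Y, Brunskill E (2018) When simple exploration is sample efficient: identifying sufficient conditions for random exploration to yield PAC RL algorithms. arXiv:1805.09045.

\bibitem[Osband et~al.(2019)]{osband}
Osband I, Van Roy B, Russo DJ, Wen Z (2019) Deep exploration via randomized value functions. \emph{Journal of Machine Learning Research} 20(124):1--62.

\bibitem[Pecoraro et~al.(1999)]{pecoraro}
Pecoraro NC, Timberlake WD, Tinsley M (1999) Incentive downshifts evoke search repertoires in rats. \emph{Journal of Experimental Psychology: Animal Behavior Processes} 25:153--167.

\bibitem[Schaul et~al.(2022)]{schaul}
Schaul T, Barreto A, Quan J, Ostrovski G (2022) The phenomenon of policy churn. \emph{Advances in Neural Information Processing Systems} 35.

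\bibitem[Sutton and Barto(2018)]{sutton}
Sutton RS, Barto AG (2018) \emph{Reinforcement Learning: An Introduction}, 2nd edition. MIT Press.

\bibitem[Sznitman and Zerner(1999)]{sznitman}
Sznitman AS, Zerner M (1999) A law of large numbers for random walks in random environment. \emph{Annals of Probability} 27:1851--1869.

\bibitem[Whitehead(1991)]{whitehead}
Whitehead SD (1991) A complexity analysis of cooperative mechanisms in reinforcement learning. \emph{Proceedings of AAAI}.

\bibitem[Wolfe and Plotkin(2026)]{wolfe}
Wolfe JP, Plotkin JB (2026) Competitive exploration in structured environments. arXiv:2610.34643.

\end{thebibliography}
\end{document}
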